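\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}

\title{Random principal submatrices with a tight sample-size guarantee for testing complete positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
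In this paper, we determine how large a random principal submatrix must be to reveal that a positive semidefinite matrix $C$ is not completely positive.
Suppose that the Frobenius distance from $C$ to the completely positive cone is at least $\epsilon\tr C$, and draw indices with probabilities proportional to the diagonal entries.
We prove that $\Theta(\epsilon^{-2}\log(1/\epsilon)/\log\log(1/\epsilon))$ indices are sufficient, whatever the order and rank of $C$, and are necessary in the worst case.
The lower bound is attained by doubly nonnegative matrices.
Complete positivity therefore requires asymptotically larger samples than positive semidefiniteness, for which $O(\epsilon^{-2})$ indices are known to suffice.
As an application, non-complete positivity can be certified by solving standard quadratic programming problems whose number and order depend only on $\epsilon$.
\end{abstract}

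\section{Introduction}
A matrix is completely positive if it is the Gram matrix of entrywise nonnegative vectors.
Deciding whether a matrix has this property is NP-hard~\cite{DG}.
One approach, used by Badenbroek and de Klerk~\cite{Bd}, is to minimize $\ip{C}{X}$ over the copositive matrices $X$ in a unit ball.
Nishijima, Poirion, and Takeda~\cite{NPT} solved this problem by a subgradient algorithm and obtained a certificate of non-complete positivity.
For an $n\times n$ input of unit Frobenius norm at distance $d$ from the cone, their guarantee calls for $O(n^2/d^2)$ standard quadratic programming problems of order $n$.
They also treated these subproblems by sampling sparse points of the simplex, with a number of samples that grows with $n$.

In one family of test matrices in \cite[Section~5.3]{NPT}, the algorithm reaches its time limit at $n=40$, although by construction a $5\times5$ principal submatrix already fails to be completely positive.
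This suggests sampling the input itself, once, before any subproblem is solved.
\emph{If a matrix is far from the completely positive cone, does a small random principal submatrix reveal this, and how small can it be?}

The corresponding question for the positive semidefinite cone has been answered.
For a symmetric matrix with entries in $[-1,1]$ at Frobenius distance $\epsilon n$ from that cone, Bakshi, Chepurko, and Jayaram~\cite{BCJ} showed that $\epsilon^{-4}$ indices suffice up to logarithmic factors.
Nenadov and Verlinde~\cite{NV} improved this to $O(\epsilon^{-2})$.
The same order was recently obtained for estimating the maximum cut~\cite{BK,He}, improving on \cite{AFKK}.
Barak et al.~\cite{BHHS} proved subsampling theorems for semidefinite programs by reducing the dimension of the Gram vectors.
Such a reduction does not preserve entrywise nonnegativity.

Less is known for complete positivity.
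Averaging over all principal submatrices, as Blekherman et al.~\cite{BDMS} did for the semidefinite cone, shows that a matrix with unit diagonal at distance $\epsilon n$ has a violating submatrix of order $O(\sqrt n/\epsilon)$.
B\u{a}descu and O'Donnell~\cite{BO} studied a different model, in which the matrix is a probability distribution accessed through samples; there the sample size must grow with $n$.
We are not aware of an earlier bound for principal submatrices that is independent of $n$.

In this paper, we answer the question up to absolute constants.
For positive semidefinite inputs at distance at least $\epsilon\tr C$, the required number of indices is
\begin{equation}\label{eq:main}
k^*(\epsilon)=\Theta\left(\frac{1}{\epsilon^2}\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)\qquad(\epsilon\to0).
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) is proved by transferring a separating copositive matrix to the sample.
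It also makes the test of \cite{NPT} independent of $n$ (Corollary~\ref{cor:alg}).
The lower bound (Theorem~\ref{thm:main}) comes from doubly nonnegative matrices whose random submatrices have factorizations adapted to the sample.
These factorizations use dense configurations that a sparse random hypergraph contains by chance, and the size of the configurations accounts for the second factor in \eqref{eq:main}.

Section~\ref{sec:pre} fixes the notation and the sampling scheme.
Section~\ref{sec:upper} proves the upper bound and applies it to the subgradient algorithm.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} gives concluding remarks.

\section{Preliminaries}\label{sec:pre}
Let $[n]=\{1,\dots,n\}$.
We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.
The positive part $a_+=\max\{a,0\}$ is applied to vectors entrywise.
The Euclidean norm is $\norm{\cdot}$, the standard basis vectors are $e_i$, and $I$ and $J$ are the identity and all-ones matrices.
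For a symmetric matrix $A$, $\norm{A}_{\rm F}$ is the Frobenius norm and $\norm{A}_*$ is the sum of the absolute values of the eigenvalues.
Distances between matrices are Frobenius distances, and $A\preceq B$ means that $B-A$ is positive semidefinite.

The \emph{completely positive cone} $\CP^n$ is the convex cone generated by $xx^\top$ for $x\in\R^n_+$.
Its dual is the \emph{copositive cone} $\COP^n$.
A matrix is \emph{doubly nonnegative} if it is positive semidefinite and has nonnegative entries.
The map $B\mapsto E^\top BE$ preserves complete positivity whenever $E$ has nonnegative entries.
A symmetric, nonnegative, diagonally dominant matrix is completely positive, being a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$.
By Moreau's decomposition, the problem solved in \cite{NPT} has optimal value
\begin{equation}\label{eq:ball}
\min\{\ip{C}{X}\mid X\in\COP^n,\ \norm{X}_{\rm F}\le1\}=-\dist(C,\CP^n).
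\end{equation}

For a nonzero positive semidefinite matrix $C$ of order $n$, define
\[
\gap(C)=\frac{\dist(C,\CP^n)}{\tr C},\qquad \pi_i=\frac{C_{ii}}{\tr C}.
\]
Draw $i_1,\dots,i_k$ independently from $\pi$, and let $C^{(k)}$ be the $k\times k$ matrix with
\[
C^{(k)}_{ab}=\frac{C_{i_ai_b}}{k\sqrt{C_{i_ai_a}C_{i_bi_b}}}.
\]
It is completely positive if and only if the principal submatrix of $C$ on $\{i_1,\dots,i_k\}$ is.
In particular, $C^{(k)}\notin\CP^k$ proves that $C\notin\CP^n$.
We define $k^*(\epsilon)$ as the least $k$ such that $\Pr(C^{(k)}\notin\CP^k)\ge0.9$ for every $n$ and every such $C$ with $\gap(C)\ge\epsilon$.
When $C$ has unit diagonal, the sampling is uniform and the distance threshold is $\epsilon n$, as in the semidefinite results quoted above.

\section{An upper bound on the sample size}\label{sec:upper}
Throughout this section, $k$ exceeds a sufficiently large absolute constant, and
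\[
L=\frac{\log k}{\log\log k},\quad \kappa=(\log k)^{1/4},\quad K=\lceil(\log k)^2\rceil,\quad
\lambda=\sqrt{\frac{\kappa}{k}},\quad \mu=\sqrt{\frac Lk}.
\]
These parameters satisfy
\begin{equation}\label{eq:par}
\log\kappa\ge1,\quad \log K\lesssim\log\kappa,\quad \log k\lesssim L\log\kappa,\quad \kappa L\le K,\quad \kappa\lambda\le\mu.
\end{equation}

\subsection{Two lemmas on random subsets}
The first lemma compares a random subset with the set from which it is drawn.
Its proof is a compression argument in the sense of Littlestone and Warmuth~\cite{LW}, and step~(i) is a perceptron-type covering as in \cite{Zhang}.
Related inequalities for a single family of vectors, with higher powers of $\log k$, appear in \cite{SST}.
Here we gain a factor $\log\log k$ by tolerating a factor $\kappa$ in one term, and we use a second family of vectors to keep this factor out of the other terms.

\begin{lemma}\label{lem:compress}
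Let $\Omega=[k]\times[K]$, and let $\phi_v,\psi_v\in\R^n$ with $\norm{\phi_v}\le1$ for $v\in\Omega$.
Let $S$ consist of one uniformly random element of each set $\{a\}\times[K]$, chosen independently.
There is a function $Z=Z(S)\ge0$ with $\E Z\le2$ such that the following holds for every outcome of $S$.
For all $w,z\in\R^n$ and all $G\subseteq S$ with $\sum_{v\in G}\psi_v\psi_v^\top\preceq I$, the numbers
\[
p_v=\ip{w}{\phi_v},\qquad h_v=\ip{z}{\psi_v},\qquad f_v=p_v-h_v
\]
satisfy
\[
\sum_{v\in G}(p_v)_+^2\lesssim\frac\kappa K\sum_{v\in\Omega}(f_v)_+^2+\frac1K\sum_{v\in\Omega}h_v^2+\norm z^2+(L+Z)\norm w^2.
\]
\end{lemma}

\begin{proof}
By homogeneity, we may assume that $\norm w=1$.
We first build approximations $\tilde w$ and $\tilde z$ of $w$ and $z$, starting from $\tilde w=\tilde z=0$.
Stage $j=0,1,2,\dots$ uses $t=t_j=2^{-j}$ and has three steps.
\begin{enumerate}[(i)]
\item While some $v\in\Omega$ has $|\ip{w-\tilde w}{\phi_v}|>t/4$, add $\pm(t/4)\phi_v$ to $\tilde w$, using the sign of this inner product.
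Each update decreases $\norm{w-\tilde w}^2$ by at least $t^2/16$.
Let $n_j$ be the number of updates, and then set $H_j=\{v\mid 3t/4\le\ip{\tilde w}{\phi_v}\le9t/4\}$.
We have
\begin{equation}\label{eq:H}
\{v\mid t\le p_v<2t\}\subseteq H_j\subseteq\{v\mid t/2\le p_v\le5t/2\},
\end{equation}
so each $v$ lies in at most three of the sets $H_j$.
\item Let $b_j=\lceil t^{-2}\sum_{v\in H_j}(f_v)_+^2\rceil$, and replace $\tilde z$ by its projection onto the closed convex set
\[
\Big\{z'\Bigm|\sum_{v\in H_j}(t/2-\ip{z'}{\psi_v})_+^2\le t^2b_j\Big\}.
\]
This set contains $z$ by \eqref{eq:H}, so $\norm{z-\tilde z}$ does not increase.
Set $F_j=\{v\in H_j\mid\ip{\tilde z}{\psi_v}\le t/4\}$.
Then $|F_j|\le16b_j$.
\item Let $A_j=\{v\in(G\cap H_j)\setminus F_j\mid h_v\le t/8\}$, and subtract $(t/8)\sum_{v\in A_j}\psi_v$ from $\tilde z$.
Before this update, $\ip{\tilde z-z}{\psi_v}\ge t/8$ on $A_j$.
The assumption on $G$ gives $\norm{\sum_{v\in A_j}\psi_v}^2\le|A_j|$.
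Hence $\norm{z-\tilde z}^2$ decreases by at least $t^2|A_j|/64$.
\end{enumerate}
Summing over the stages, we obtain
\begin{equation}\label{eq:budget}
\begin{aligned}
\sum_jt_j^2n_j&\le16,&\qquad \sum_jt_j^2b_j&\le2+3\sum_{v\in\Omega}(f_v)_+^2,\\
\sum_jt_j^2|A_j|&\le64\norm z^2,& \sum_jt_j^2|H_j|&\le12\sum_{v\in\Omega}(p_v)_+^2.
\end{aligned}
\end{equation}

Next, consider a randomized version of this procedure that does not use $w,z,G$, or $S$.
In (i), it repeatedly chooses uniformly among the $2kK$ possible updates and the option to stop.
In (ii), it chooses the integer $b_j\ge0$ with probability $K^{-1}(1-1/K)^{b_j}$, leaving $\tilde z$ unchanged if the convex set is empty.
In (iii), it puts each element of $H_j$ into $A_j$ independently with probability $1/K$.
Let $\nu_j$ be the distribution of the set that it produces in step (ii) of stage $j$.
If it makes the same choices as the original procedure, it produces $F_j$.
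Since $-\log(1-1/K)\le2/K$, we get $-\log\nu_j(F_j)\le\sum_{i\le j}\ell_i$, where
\[
\ell_i=(n_i+1)\log(2kK+1)+(|A_i|+1)\log K+2(b_i+|H_i|)/K.
\]
Using $\sum_{j\ge i}t_j^2=\frac43t_i^2$ and \eqref{eq:budget}, we have
\begin{equation}\label{eq:length}
-\sum_jt_j^2\log\nu_j(F_j)\lesssim\log k+\norm z^2\log K+\frac1K\sum_{v\in\Omega}\big((f_v)_+^2+(p_v)_+^2\big).
\end{equation}

Define
\[
Z_j=\Big(\log\sum_{F\subseteq\Omega}\nu_j(F)\,\kappa^{|F\cap S|}e^{-\kappa|F|/K}\Big)_+,\qquad Z=\sum_jt_j^2Z_j.
\]
These quantities do not depend on $w,z$, or $G$.
For fixed $F$, independence and $1+x\le e^x$ give $\E\kappa^{|F\cap S|}\le e^{\kappa|F|/K}$.
As $(\log x)_+\le x$, it follows that $\E Z_j\le1$ and $\E Z\le2$.
Keeping only the term $F=F_j$ in $Z_j$ gives
\[
|F_j\cap S|\log\kappa\le16\kappa b_j/K-\log\nu_j(F_j)+Z_j.
\]
By \eqref{eq:par}, \eqref{eq:budget}, \eqref{eq:length}, and $(p_v)_+^2\le2(f_v)_+^2+2h_v^2$, we conclude that
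\begin{equation}\label{eq:F}
\sum_jt_j^2|F_j\cap S|\lesssim\frac\kappa K\sum_{v\in\Omega}(f_v)_+^2+\frac1K\sum_{v\in\Omega}h_v^2+\norm z^2+L+Z.
\end{equation}

Finally, every $v\in G\cap H_j$ lies in $F_j\cap S$, lies in $A_j$, or has $h_v>t_j/8$.
Since $p_v\le1$, \eqref{eq:H} yields
\[
\frac14\sum_{v\in G}(p_v)_+^2\le\sum_jt_j^2|G\cap H_j|\le\sum_jt_j^2\big(|F_j\cap S|+|A_j|\big)+192\sum_{v\in G}h_v^2.
\]
The last sum is at most $\norm z^2$, so \eqref{eq:budget} and \eqref{eq:F} prove the lemma.
\end{proof}

The second lemma supplies the set $G$.
It adapts the barrier method of Batson, Spielman, and Srivastava~\cite{BSS}, which was applied to random vectors in \cite{SV}.

\begin{lemma}\label{lem:select}
Let $i_1,\dots,i_k$ be independent random indices, and let $\psi_a=\psi(i_a)\in\R^n$ satisfy $\E\psi_a\psi_a^\top\preceq I/(3k)$.
There is a set $G\subseteq[k]$, determined by the indices, such that $\sum_{a\in G}\psi_a\psi_a^\top\preceq I$ and $\Pr(a\notin G\mid i_a)\le6\norm{\psi_a}^2$ for each $a$.
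\end{lemma}

\begin{proof}
Let $B_0=I/3$ and $D_a=B_{a-1}+\frac{2}{3k}I$.
If $\psi_a^\top D_a^{-1}\psi_a\le1/2$, put $a$ into $G$ and set $B_a=D_a-\psi_a\psi_a^\top$.
Otherwise, set $B_a=D_a$.
All $B_a$ are positive definite, including $B_k=I-\sum_{a\in G}\psi_a\psi_a^\top$.
The Sherman--Morrison formula gives $B_a^{-1}\preceq D_a^{-1}+2D_a^{-1}\psi_a\psi_a^\top D_a^{-1}$, and hence
\[
\E[B_a^{-1}\mid i_1,\dots,i_{a-1}]\preceq D_a^{-1}+\tfrac2{3k}D_a^{-2}\preceq B_{a-1}^{-1}.
\]
Thus $\E D_a^{-1}\preceq\E B_{a-1}^{-1}\preceq3I$.
Since $D_a$ is independent of $i_a$, Markov's inequality gives the probability bound.
\end{proof}

\subsection{Lifting nonnegative vectors from the sample}
Fix a probability vector $\pi$ with positive entries and a symmetric matrix $X$ with $\norm X_{\rm F}\le1$.
Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $X$ whose eigenvalues have absolute value at least $\lambda$.
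For a sample $i_1,\dots,i_k$ from $\pi$, let $R$ be the $n\times k$ matrix with columns $e_{i_a}/\sqrt{k\pi_{i_a}}$.
For $y\in\R_+^k$, the vector $Ry$ can have a large norm.
We replace it with a short nonnegative vector that has nearly the same image under $X$.

\begin{proposition}\label{prop:lift}
With probability at least $0.95$, there are $\theta_1,\dots,\theta_k\ge0$ with $\sum_a\theta_a\lesssim k$ such that, for every $y\in\R^k_+$, some $x\in\R^n_+$ satisfies
\begin{equation}\label{eq:lift}
\Phi_y(x):=\frac{\norm x^2}{\kappa}+\frac{\norm{X(Ry-x)}^2}{\mu^2}+\norm{\Pi x}^2\le\sum_{a=1}^k\theta_ay_a^2.
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
\omega_i=1+\frac{\norm{Xe_i}^2}{\pi_i},\qquad
\phi(i)=\frac{Xe_i}{\sqrt{\pi_i\omega_i}},\qquad
\psi(i)=\frac{\Pi e_i}{\sqrt{3k\pi_i\omega_i}}.
\]
Then $\sum_i\pi_i\omega_i\le2$, $\norm{\phi(i)}\le1$, and $\sum_i\pi_i\psi(i)\psi(i)^\top\preceq I/(3k)$.
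Also $\norm{\psi(i)}^2\le1/(3\kappa)$, because $\lambda\norm{\Pi e_i}\le\norm{Xe_i}$.
Let $G$ be given by Lemma~\ref{lem:select}, so that $\Pr(a\notin G\mid i_a)\le2/\kappa$.

We may generate the sample by drawing independent indices $i_v$ from $\pi$ for all $v\in\Omega$ and retaining those with $v\in S$, where $S$ is as in Lemma~\ref{lem:compress}.
Conditionally on the sample, the other $k(K-1)$ indices are independent with distribution $\pi$.
We apply Lemma~\ref{lem:compress} with $\phi_v=\phi(i_v)$ twice, once with $\psi_v=0$ and once with $\psi_v=\psi(i_v)$.
Let $\bar Z$ be the conditional expectation, given the sample, of the sum of the two variables $Z$.
Since $\E\bar Z\le4$, we have $\bar Z\le L$ with probability at least $0.99$.
We work on this event.

For $w,z\in\R^n$, put
\[
p_a=\frac{(Xw)_{i_a}}{\sqrt{k\pi_{i_a}\omega_{i_a}}},\qquad
h_a=\frac{(\Pi z)_{i_a}}{\sqrt{k\pi_{i_a}\omega_{i_a}}},\qquad f_a=p_a-h_a.
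\]
These correspond to the vectors $w/\sqrt k$ and $\sqrt3z$ in Lemma~\ref{lem:compress}.
In the first application, take $z=0$ and the whole of $S$ as the subset, and take the conditional expectation given the sample.
The discarded indices contribute at most $\kappa\norm{(Xw)_+}^2$ to the right-hand side.
The retained ones contribute $(\kappa/K)\sum_a(p_a)_+^2$, which is absorbed by the left-hand side for large $k$.
Therefore, for all $w$,
\begin{equation}\label{eq:A}
\sum_{a=1}^k(p_a)_+^2\lesssim\kappa\norm{(Xw)_+}^2+\mu^2\norm w^2.
\end{equation}
We can write $\Pi z=Xw'$ with $\norm{w'}\le\norm z/\lambda$.
Applying \eqref{eq:A} to $\pm w'$ gives $\sum_ah_a^2\lesssim L\norm z^2$.
Together with \eqref{eq:A} and $\norm{(Xw)_+}\le\norm{(Xw-\Pi z)_+}+\norm z$, this gives
\begin{equation}\label{eq:crude}
\sum_{a=1}^k\big((f_a)_+^2+h_a^2\big)\lesssim\kappa\norm{(Xw-\Pi z)_+}^2+\mu^2\norm w^2+L\norm z^2.
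\end{equation}
Now take the conditional expectation in the second application, with the subset $G$.
The discarded indices contribute at most $\kappa\norm{(Xw-\Pi z)_+}^2+\norm z^2$.
The retained ones contribute at most $\kappa/K\le1/L$ times the left-hand side of \eqref{eq:crude}.
Hence, for all $w$ and $z$,
\begin{equation}\label{eq:B}
\sum_{a\in G}(p_a)_+^2\lesssim\kappa\norm{(Xw-\Pi z)_+}^2+\mu^2\norm w^2+\norm z^2.
\end{equation}

Suppose first that $y$ is supported on $G$.
Let $x$ minimize $\Phi_y$ over $\R^n_+$, and set $w=X(Ry-x)/\mu^2$ and $z=\Pi x$.
The optimality conditions read $x=\kappa(Xw-\Pi z)_+$.
Thus $\Phi_y(x)$ equals the right-hand side of \eqref{eq:B}.
Moreover, $\ip{x}{Xw}=\norm x^2/\kappa+\norm z^2$ and $\ip{Ry-x}{Xw}=\mu^2\norm w^2$, so
\[
\Phi_y(x)=\ip{Ry}{Xw}=\sum_{a\in G}\sqrt{\omega_{i_a}}\,y_ap_a
\lesssim\Big(\sum_a\omega_{i_a}y_a^2\Big)^{1/2}\Phi_y(x)^{1/2},
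\]
where we used $y\ge0$, the Cauchy--Schwarz inequality, and \eqref{eq:B}.
This shows that $\Phi_y(x)\lesssim\sum_a\omega_{i_a}y_a^2$.

If $y$ is supported outside $G$, we minimize only the first two terms of $\Phi_y$.
The same calculation, with $z=0$ and \eqref{eq:A}, bounds their sum by $O(\sum_a\omega_{i_a}y_a^2)$.
Since $\norm{\Pi x}\le\norm x$, we get $\Phi_y(x)\lesssim\kappa\sum_a\omega_{i_a}y_a^2$.

For general $y$, split it into these two parts and add the two resulting vectors.
Then \eqref{eq:lift} holds with $\theta_a=c\omega_{i_a}$ for $a\in G$ and $\theta_a=c\kappa\omega_{i_a}$ otherwise, where $c$ is an absolute constant.
We have $\E\theta_a\le c\,\E[\omega_{i_a}(1+\kappa\cdot2/\kappa)]\le6c$.
By Markov's inequality, $\sum_a\theta_a\lesssim k$ with probability at least $0.99$.
\end{proof}

\subsection{Application to testing complete positivity}
\begin{theorem}\label{thm:upper}
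There are absolute constants $c_0,c_1,k_0>0$ with the following property.
Let $C$ be a nonzero positive semidefinite matrix, and let $k\ge k_0$ satisfy
\begin{equation}\label{eq:hyp}
\gap(C)\ge c_0\sqrt{\frac{\log k}{k\log\log k}}.
\end{equation}
Then $\dist(C^{(k)},\CP^k)\ge c_1/k$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
After deleting zero rows and columns and rescaling, we have $\tr C=1$ and $\pi_i=C_{ii}>0$.
Then $C^{(k)}=R^\top CR$.
Let $X$ be optimal in \eqref{eq:ball}, and put $Y=X\Pi+\mu\Pi$.
On the event of Proposition~\ref{prop:lift}, we claim that
\[
W=R^\top YR+\mu\Diag(\theta)
\]
is copositive.
Let $y\in\R^k_+$, let $x\in\R^n_+$ satisfy \eqref{eq:lift}, and put $\xi=Ry$.
Copositivity of $X$ and \eqref{eq:par} give $x^\top X\Pi x\ge-\lambda\norm x^2\ge-\mu\norm x^2/\kappa$.
Therefore,
\begin{align*}
\xi^\top X\Pi\xi&=x^\top X\Pi x+\ip{X(\xi-x)}{\Pi(\xi+x)}\\
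&\ge-\frac\mu\kappa\norm x^2-\frac{\norm{X(\xi-x)}^2}{2\mu}-\mu\norm{\Pi x}^2-\mu\norm{\Pi\xi}^2.
\end{align*}
Hence $\xi^\top Y\xi\ge-\mu\Phi_y(x)$, and the claim follows from \eqref{eq:lift}.

Next, we estimate $\ip{W}{C^{(k)}}$.
The eigenvalues of $Y-X$ lie in $[-\mu,\mu]$, so $\ip YC\le-\gap(C)+\mu$.
Each nonzero eigenvalue of $Y$ is $\sigma+\mu$ for an eigenvalue $\sigma$ of $X$ with $|\sigma|\ge\lambda$, and $|\sigma+\mu|\le2\mu|\sigma|/\lambda\le2\mu\sigma^2/\lambda^2$.
It follows that
\begin{equation}\label{eq:Y}
\norm Y_{\rm F}\le2\mu\sqrt k,\qquad\norm Y_*\le2\mu k.
\end{equation}
Write
\[
\ip{R^\top YR}{C^{(k)}}=\frac1{k^2}\sum_{a,b=1}^ku(i_a,i_b),\qquad u(i,j)=\frac{Y_{ij}C_{ij}}{\pi_i\pi_j}.
\]
For $a\ne b$, the variable $u(i_a,i_b)$ has mean $\ip YC$.
Its second moment is at most $\norm Y_{\rm F}^2$, since $C_{ij}^2\le\pi_i\pi_j$.
Terms with disjoint pairs $\{a,b\}$ are independent.
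Thus the part with $a\ne b$ has mean $\ip YC+O(1/k)$ and variance $O(\norm Y_{\rm F}^2/k)=O(\mu^2)$.
The part with $a=b$ has expected absolute value at most $\sum_i|Y_{ii}|/k\le\norm Y_*/k\le2\mu$.
In addition, $\E RR^\top=I$ and the spectral decomposition of $Y$ give $\E\norm{R^\top YR}_{\rm F}\le\norm Y_*$.

The diagonal entries of $C^{(k)}$ equal $1/k$, and $\sum_a\theta_a\lesssim k$.
By \eqref{eq:Y} and the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have
\[
W\in\COP^k,\qquad\ip{W}{C^{(k)}}\le-\gap(C)+c\mu,\qquad\norm W_{\rm F}\le c\mu k
\]
for an absolute constant $c$.
By \eqref{eq:ball}, the theorem holds with $c_0=c+1$ and $c_1=1/c$.
\end{proof}

We now combine this with \cite[Proposition~4.6 and Theorem~4.8]{NPT}, taking $\alpha=1$ there.
For an input of order $k$ and unit Frobenius norm, those results concern $\lceil\eta^{-2}\rceil$ iterations, each of which solves a standard quadratic programming problem to accuracy $\eta$.
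The value returned is at most the optimal value of \eqref{eq:ball} plus $\eta$, and a returned value below $-2k\eta$ certifies non-complete positivity.

\begin{corollary}\label{cor:alg}
Let $\epsilon>0$ be sufficiently small.
There is $k\lesssim\epsilon^{-2}\log(1/\epsilon)/\log\log(1/\epsilon)$ such that, for every nonzero positive semidefinite $C$ with $\gap(C)\ge\epsilon$, the algorithm of \cite{NPT} applied to $C^{(k)}/\norm{C^{(k)}}_{\rm F}$ certifies $C\notin\CP^n$ with probability at least $0.9$.
It solves $O(k^4)$ standard quadratic programming problems of order $k$.
\end{corollary}

\begin{proof}
We can choose $k$ of the stated size so that \eqref{eq:hyp} holds.
Since $\norm{C^{(k)}}_{\rm F}\le\tr C^{(k)}=1$, the optimal value for the normalized matrix is at most $-c_1/k$ with probability at least $0.9$.
For $\eta=c_1/(4k^2)$, we have $-c_1/k+\eta<-2k\eta$.
\end{proof}

\begin{remark}
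If $\norm C_{\rm F}=1$ and the optimal value of \eqref{eq:ball} is $-d$, then $\gap(C)\ge d/\sqrt{\operatorname{rank}C}$.
In the normalization of \cite{NPT}, the order $n$ is therefore replaced by $\operatorname{rank}(C)/d^2$, up to the logarithmic factor.
\end{remark}

\section{A matching lower bound for doubly nonnegative matrices}\label{sec:lower}
In this section, $r$ is a sufficiently large integer, and
\[
q=2^r,\quad m=8r,\quad g=\Big\lfloor\frac{r}{20\log_2r}\Big\rfloor,\quad\rho=\frac1{10g},\quad\gamma=\frac1{gq^3},\quad\delta=q^{-1/4}.
\]
The choice of $g$ ensures that $\rho^{-g}\le q^{1/20}$.
The notation $o(\cdot)$ refers to $r\to\infty$, and $\tilde O(\cdot)$ hides a fixed power of $r$.

\subsection{Construction of the matrix}
Fix a set $\mathcal Q\subseteq\{\pm1\}^m$ of $q$ vectors such that $\ip c{c'}\le m/2$ for distinct $c,c'\in\mathcal Q$, and such that a uniformly random element has mean $0$ and covariance $I$.
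To obtain one, draw $a_1,\dots,a_m\in\mathbb F_2^r$ independently and uniformly, and take the vectors $((-1)^{a_l\cdot x})_{l\in[m]}$ for $x\in\mathbb F_2^r$.
By Hoeffding's inequality, the first condition fails with probability at most $qe^{-m/8}=o(1)$.
The second holds when the $a_l$ are distinct and nonzero, which has probability $1-o(1)$.

We call the elements of $\mathcal A=\{1,2,3\}\times\mathbb Z_g$ \emph{slots}, and the $g^2$ sets $\{(1,i),(2,j),(3,i+j)\}$ \emph{triples}.
Each slot lies in $g$ triples, and distinct triples share at most one slot.
A \emph{labeling} is an element $\alpha\in\mathcal Q^{\mathcal A}$, which we also regard as a sign vector indexed by $D=\mathcal A\times[m]$.
Expectations over $\alpha$ are uniform.
Our matrix is indexed by the disjoint union of
\[
U=\{0\}\cup(D\times\{+,-\})\quad\text{and}\quad V=\{(T,\beta)\mid T\text{ is a triple},\ \beta\in\mathcal Q^T\},
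\]
so that $|V|=g^2q^3$.
We write $v=(T,\beta)$ and $v'=(T',\beta')$ for elements of $V$.

For $b\in[-1,1]^D$, define $u(b)\in\R^U_+$ by $u(b)_0=1$ and $u(b)_{j,\pm}=(1\pm b_j)/2$.
Let $P=\E\,u(\alpha)u(\alpha)^\top$.
By the choice of $\mathcal Q$, this is also the average of $u(b)u(b)^\top$ over all $b\in\{\pm1\}^D$.
For $v\in V$, let $b^v\in\R^D$ equal $\beta$ on the slots of $T$ and $0$ elsewhere, and let $x_v(\alpha)$ be the indicator of $\alpha|_T=\beta$.
Define
\[
N_{vv'}=\begin{cases}\E\,x_v(\alpha)x_{v'}(\alpha)&\text{if }T\ne T',\\ q^{-5}\,|\{s\in T\mid\beta_s=\beta'_s\}|&\text{if }T=T'.\end{cases}
\]
Every row of $N$ has sum $(g^2+2)q^{-3}$.
Let $M$ be the symmetric matrix with
\begin{equation}\label{eq:M}
\begin{gathered}
M_{UU}=(1+g^{-1})P,\qquad M_{VV}=(1+g^{-4})N+\gamma I,\\
M_{Uv}=q^{-3}\big(u(b^v)+g^{-2}u(0)\big)\quad(v\in V).
\end{gathered}
\end{equation}
Finally, let $C=\Delta M\Delta$, where $\Delta$ is diagonal with entries $\sqrt g$ at $0$, $1/\sqrt m$ on $U\setminus\{0\}$, and $1$ on $V$.

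The matrix $M$ resembles the completely positive second-moment matrix of $(u(\alpha),x(\alpha))$.
The main difference is that the diagonal on $V$ is smaller by a factor of about $g$.

\begin{lemma}\label{lem:dnn}
The matrix $C$ is doubly nonnegative, and $\tr C\lesssim g$.
\end{lemma}

\begin{proof}
Nonnegativity is clear, and $\tr C=4g(1+g^{-1})+g+o(1)$.
Define
\[
\bar x_v(\alpha)=q^{-3}\Big(1+\sum_{s\in T}\big(q\mathbf 1[\alpha_s=\beta_s]-1\big)\Big).
\]
Independence of the labels gives $\E\,\bar x_v(\alpha)u(\alpha)=q^{-3}u(b^v)$ and
\[
\E\,\bar x_v\bar x_{v'}=q^{-6}\Big(1+\sum_{s\in T\cap T'}\big(q\mathbf 1[\beta_s=\beta'_s]-1\big)\Big)=N_{vv'}-2q^{-6}\mathbf 1[T=T'].
\]
The matrix $(\mathbf 1[T=T'])_{v,v'}$ is positive semidefinite.
Hence so is the symmetric matrix with diagonal blocks $P$ and $N$ and off-diagonal columns $q^{-3}u(b^v)$, and in particular so is $N$.
Subtracting this matrix from $M$, and $g^{-4}N$ from the $V$ block, leaves
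\[
\begin{pmatrix}g^{-1}P&g^{-2}q^{-3}u(0)\mathbf 1^\top\\ g^{-2}q^{-3}\mathbf 1u(0)^\top&\gamma I\end{pmatrix}.
\]
This is positive semidefinite because $P\succeq u(0)u(0)^\top$, $I\succeq J/|V|$, and $g^{-1}\gamma/|V|=(g^{-2}q^{-3})^2$.
\end{proof}

\subsection{Distance from the completely positive cone}
\begin{proposition}\label{prop:far}
We have $\gap(C)\gtrsim q^{-3/2}$.
\end{proposition}

\begin{proof}
Write a vector indexed by $U\cup V$ as $(t,y^+,y^-,x)$, with $t\in\R$, $y^\pm\in\R^D$, and $x\in\R^V$.
Put
\[
b=y^+-y^-,\quad \zeta=y^++y^--t\mathbf 1,\quad\xi=\sum_vx_vb^v,\quad\ell_v(b)=\frac4m\ip{b^v}{b}-11t.
\]
With $\sigma=\sqrt{gq^3/m}$, let $Q$ be the symmetric matrix of the quadratic form
\begin{equation}\label{eq:Q}
\norm x^2-2\sum_vx_v\ell_v(b)+g^2t^2+\frac{4\sigma}m\norm\zeta^2+\frac4{m\sigma}\norm\xi^2.
\end{equation}

First, we show that $Q$ is copositive.
Suppose that all variables are nonnegative, and let $b'$ be the projection of $b$ onto $[-t,t]^D$.
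Then $|b_j-b'_j|=(|b_j|-t)_+\le|\zeta_j|$.
Consequently, $2\sum_vx_v(\ell_v(b)-\ell_v(b'))=\frac8m\ip\xi{b-b'}$ is at most the sum of the last two terms of \eqref{eq:Q}.
Thus \eqref{eq:Q} is at least
\[
\norm x^2-2\sum_vx_v\ell_v(b')+g^2t^2\ge g^2t^2-\sum_v(\ell_v(b'))_+^2.
\]
Let $b'_s\in\R^m$ be the part of $b'$ in slot $s$.
Since $\ip{\beta_s}{b'_s}\le mt$, we have $\ell_v(b')\le t$, and $\ell_v(b')>0$ forces $\ip{\beta_s}{b'_s}>3mt/4$ for all $s\in T$.
For distinct $c,c'\in\mathcal Q$, however,
\[
\ip{c+c'}{b'_s}\le t\sum_{l=1}^m|c_l+c'_l|=t(m+\ip c{c'})\le3mt/2.
\]
So each triple has at most one $v$ with $\ell_v(b')>0$, and $\sum_v(\ell_v(b'))_+^2\le g^2t^2$.

Second, we compute $\ip QM$.
As a linear form on $\R^U$, $\ell_v$ takes the value $1$ at $u(b^v)$ and $-11$ at $u(0)$, while $\zeta$ vanishes at every $u(b)$.
By \eqref{eq:M}, the first four terms of \eqref{eq:Q} contribute $g+o(1)$, $-2(g^2-11)$, $g^2+g$, and $0$, respectively.
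The last contributes $O(\sigma^{-1}\sum_{v,v'}M_{vv'})=O(g^4/\sigma)=o(1)$.
Hence the copositive matrix $X=\Delta^{-1}Q\Delta^{-1}$ satisfies
\[
\ip XC=\ip QM=-g^2+O(g).
\]

Third, we show that $\norm X_{\rm F}\lesssim\sqrt{|V|}=gq^{3/2}$.
The form of $X$ is obtained from \eqref{eq:Q} by substituting $t/\sqrt g$ for $t$ and $\sqrt m\,y^\pm$ for $y^\pm$.
The coefficient vector of each $\ell_v$ then has squared norm $96+121/g$.
So the first three terms have matrices of Frobenius norm $O(\sqrt{|V|})$.
The fourth has matrix $4\sigma\sum_{j\in D}a_ja_j^\top$, where the Gram matrix of the $3gm$ vectors $a_j$ is $2I+J/(gm)$.
Its norm is $O(\sigma\sqrt{gm})=O(gq^{3/2})$.
Since $\sum_vb^v(b^v)^\top=gq^3I$, the fifth has norm $4gq^3\sqrt{3gm}/(m\sigma)=O(gq^{3/2})$.

It follows from \eqref{eq:ball} that the distance from $C$ to the completely positive cone is at least a constant times $gq^{-3/2}$.
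Lemma~\ref{lem:dnn} finishes the proof.
\end{proof}

\subsection{Complete positivity of random principal submatrices}
Let $S$ contain each element of $V$ independently with probability $\rho$.
For a triple $T$, put $\chi_T(\alpha)=\rho^{-1}\mathbf 1[(T,\alpha|_T)\in S]$.
A \emph{test function} is a monomial of degree at most two in the coordinates of $c\in\mathcal Q$.
We call $S$ \emph{typical} if
\begin{equation}\label{eq:typ}
\Big|\E_{\alpha_s}\Big[h(\alpha_s)\prod_{T\in\mathcal R}\chi_T(\alpha)\Big]-\E h\Big|\le\delta
\end{equation}
for every slot $s$, every set $\mathcal R$ of triples containing $s$, every test function $h$, and every choice of the labels other than $\alpha_s$.

\begin{lemma}\label{lem:count}
The set $S$ is typical with probability $1-o(1)$.
Suppose that it is typical, fix the labels on a set $\mathcal A_0$ of slots, and let $h(\alpha)=\prod_{s\notin\mathcal A_0}h_s(\alpha_s)$ with test functions $h_s$.
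Then, averaging over the remaining labels,
\[
\Big|\E\Big[h(\alpha)\prod_{T\not\subseteq\mathcal A_0}\chi_T(\alpha)\Big]-\E h\Big|\le6g\delta.
\]
\end{lemma}

\begin{proof}
For the $q$ values of $\alpha_s$, the products in \eqref{eq:typ} are independent, have mean $1$, and are at most $\rho^{-g}\le q^{1/20}$.
By Hoeffding's inequality, each condition fails with probability at most $2\exp(-q^{2/5}/2)$.
There are $\exp(O(r^2))$ conditions, which proves the first assertion.

For the second, order the free slots as $s_1,s_2,\dots$, and assign each triple $T\not\subseteq\mathcal A_0$ to its last free slot.
Let $W_j$ be the product of the $\chi_T$ assigned to $s_1,\dots,s_j$, and let $E_j=\E[W_jh_{s_1}\cdots h_{s_j}]$, with $W_0=E_0=1$.
Averaging first over $\alpha_{s_j}$ and using \eqref{eq:typ}, we get
\[
\E W_j\le(1+\delta)^j\le2,\qquad|E_j-E_{j-1}\E h_{s_j}|\le\delta\,\E W_{j-1}\le2\delta.
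\]
There are at most $3g$ steps and $|\E h_{s_j}|\le1$, so the total error is at most $6g\delta$.
\end{proof}

\begin{proposition}\label{prop:local}
If $S$ is typical, then the principal submatrix of $C$ on $U\cup S$ is completely positive.
\end{proposition}

\begin{proof}
It suffices to treat $M$.
All matrices below are restricted to $U\cup S$, and error terms for vectors and matrices are entrywise.
Taking $h=1$ and $\mathcal R=\{T\}$ in \eqref{eq:typ} and summing over the other labels shows that
\begin{equation}\label{eq:size}
|S|=(1+o(1))\rho|V|,\qquad|\{\beta\mid(T,\beta)\in S,\ \beta_s=c\}|=(1+o(1))\rho q^2
\end{equation}
for every triple $T$, slot $s\in T$, and $c\in\mathcal Q$.
We subtract two completely positive matrices from $M$ and show that the remainder is completely positive.

The first matrix uses only those labelings all of whose $g^2$ labeled triples belong to $S$:
\[
M^{(1)}=\E\Big[\prod_T\chi_T(\alpha)\begin{pmatrix}u(\alpha)\\ \rho x(\alpha)\end{pmatrix}\begin{pmatrix}u(\alpha)\\ \rho x(\alpha)\end{pmatrix}^{\!\top}\Big].
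\]
The union of two triples contains no third triple.
Hence Lemma~\ref{lem:count}, with $\mathcal A_0=\emptyset$, $T$, or $T\cup T'$, gives for $v,v'\in S$
\begin{equation}\label{eq:M1}
\begin{aligned}
M^{(1)}_{UU}&=P+O(g\delta),&\quad M^{(1)}_{Uv}&=q^{-3}\big(u(b^v)+O(g\delta)\big),\\
M^{(1)}_{vv}&=(1+O(g\delta))\rho q^{-3},& M^{(1)}_{vv'}&=(1+O(g\delta))N_{vv'}\quad(T\ne T').
\end{aligned}
\end{equation}
Also, $M^{(1)}_{vv'}=0$ if $T=T'$ and $v\ne v'$.

The second matrix removes the block between $U$ and $S$.
The column $(M-M^{(1)})_{Uv}$ lies in the linear span of the vectors $u(b)$ and equals $q^{-3}(g^{-2}u(0)+O(g\delta))$.
It can therefore be written as $q^{-3}\tau_vu(\bar b^v)$, with $\tau_v=g^{-2}+O(g\delta)>0$ and $\bar b^v=\tilde O(\delta)$.
Let $\E_v$ denote expectation over $b\in\{\pm1\}^D$ with independent coordinates and mean $\bar b^v$.
Put $s_v=2g|S|\tau_vq^{-3}$ and
\[
M^{(2)}=\frac1{2g|S|}\sum_{v\in S}\E_v\begin{pmatrix}u(b)\\ s_ve_v\end{pmatrix}\begin{pmatrix}u(b)\\ s_ve_v\end{pmatrix}^{\!\top}.
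\]
Then $B=M-M^{(1)}-M^{(2)}$ satisfies $B_{US}=0$.
Moreover, $M^{(2)}_{UU}=P/(2g)+\tilde O(\delta)$.
The block $M^{(2)}_{SS}$ is diagonal, and by \eqref{eq:size} its diagonal entries are $2g|S|\tau_v^2q^{-6}=O(g^{-2}q^{-3})=o(\gamma)$.

Consider $B_{UU}=P/(2g)+\tilde O(\delta)$.
By construction, it equals $\sum_b\nu(b)u(b)u(b)^\top$ for a signed measure $\nu$ on $\{\pm1\}^D$.
This sum is determined by the moments $\hat\nu(F)=\sum_b\nu(b)\prod_{j\in F}b_j$ with $|F|\le2$, and each such moment is a signed sum of at most four entries of $B_{UU}$.
Thus $\hat\nu(\emptyset)=1/(2g)+\tilde O(\delta)$, and the other moments with $|F|\le2$ are $\tilde O(\delta)$.
Since $|D|=O(r^2)$, the function
\[
p(b)=\sum_{|F|\le2}\hat\nu(F)\prod_{j\in F}b_j
\]
is positive on $\{\pm1\}^D$.
The measure $2^{-|D|}p$ has the same moments of degree at most two as $\nu$.
Hence $B_{UU}$ is completely positive.

It remains to consider $B_{SS}$.
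Note that $\rho q^{-3}=\gamma/10$.
By \eqref{eq:M} and \eqref{eq:M1}, we have $B_{vv}=(0.9+o(1))\gamma$.
For $T\ne T'$, we have $0\le B_{vv'}\le2g^{-4}N_{vv'}$, and these entries sum to $O(g^{-2}q^{-3})=o(\gamma)$ in each row.
For $T=T'$ and $v\ne v'$, we have $B_{vv'}=(1+g^{-4})N_{vv'}\ge0$.
By \eqref{eq:size}, these entries sum to at most $(3+o(1))q^{-5}\rho q^2=(0.3+o(1))\gamma$ in each row.
So $B_{SS}$ is nonnegative and diagonally dominant, and thus completely positive.
\end{proof}

\begin{theorem}\label{thm:main}
The estimate \eqref{eq:main} holds.
More precisely, there is an absolute constant $c>0$ such that, for every sufficiently small $\epsilon$, some doubly nonnegative matrix $C$ with $\gap(C)\ge\epsilon$ satisfies
\[
\Pr(C^{(k)}\in\CP^k)=1-o(1)\qquad\text{for all }k\le\frac{c\log(1/\epsilon)}{\epsilon^2\log\log(1/\epsilon)},
\]
where $o(1)$ tends to $0$ with $\epsilon$.
\end{theorem}

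\begin{proof}
The upper bound on $k^*(\epsilon)$ follows from Theorem~\ref{thm:upper}.
For the lower bound, let $C$ be the matrix constructed above and let $k\le\rho|V|/2=gq^3/20$.
The diagonal of $C$ is constant on $V$.
Conditionally on its size, which is at most $k$, the set $\{i_1,\dots,i_k\}\cap V$ is therefore a uniformly random subset of $V$.
The set $S$ is also uniform conditionally on its size.
Taking both to be initial segments of one random ordering of $V$, we couple them so that $\{i_1,\dots,i_k\}\subseteq U\cup S$ whenever $|S|\ge k$.
By Lemma~\ref{lem:count}, \eqref{eq:size}, and Proposition~\ref{prop:local}, $C^{(k)}$ is completely positive with probability $1-o(1)$.

By Proposition~\ref{prop:far}, $\gap(C)\ge c'2^{-3r/2}$ for an absolute constant $c'>0$.
Choose the largest $r$ with $c'2^{-3r/2}\ge\epsilon$.
Then $q^3\gtrsim\epsilon^{-2}$ and $g\gtrsim\log(1/\epsilon)/\log\log(1/\epsilon)$, as required.
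\end{proof}

\begin{remark}
The lower bound also holds for matrices with unit diagonal and uniform sampling.
The probabilities $\pi_i$ of our matrix are rational, so choose $n'$ such that all $n'\pi_i$ are integers.
Let the columns of $E$ be the normalized indicator vectors of disjoint subsets of $[n']$ of these sizes.
Then $C'=(n'/\tr C)ECE^\top$ is doubly nonnegative with unit diagonal, and $(C')^{(k)}$ has the same distribution as $C^{(k)}$.
The map $B\mapsto E^\top BE$ preserves complete positivity and does not increase distances, so $\gap(C')\ge\gap(C)$.
Thus the separation from the $O(\epsilon^{-2})$ bound of \cite{NV} occurs within the same bounded-entry model.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined, up to absolute constants, the order of a random principal submatrix needed to detect that a positive semidefinite matrix is far from the completely positive cone.
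The order depends only on the distance divided by the trace, and it exceeds the order for semidefiniteness by the factor $\log(1/\epsilon)/\log\log(1/\epsilon)$.
Sampling the input first removes the dependence on $n$ from the number and order of the subproblems in the subgradient test.

Our results are asymptotic, and the constants in the proofs are too large to guide an implementation.
In addition, the lower bound concerns random submatrices.
We do not know whether a best-chosen principal submatrix of order $O(\epsilon^{-2})$ always provides a certificate.

\end{document}
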